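# Perfect Reconstruction and Linear Codes in ReLU AutoEncoders

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An autoencoder sends a signal to a short code and rebuilds the signal from that code. One hopes that the code will be a linear function of the features that generated the signal. The reconstruction error does not ask for this, since the encoder may bend the latent space and the decoder may bend it back.

Maxcici [1] examined this problem on step functions with one varying position. That study looks for the simplest ReLU autoencoder with a perfect reconstruction and arrives at a two layers decoder. It then finds that this decoder accepts every injective code, even a random one.

In this paper, we show that the situation changes when there are at least two features. Perfect reconstruction and a simple decoder can then force the code to be linear.

- **Step signals (Theorem 4.5).** Consider several steps whose real positions are affine in the features. Suppose that no step can move while the others stay fixed. Then every two layers decoder with a perfect reconstruction, *whatever its width*, has an affine code away from the boundary of the feature domain. The condition is also necessary, and the single step of [1] is the smallest case where it fails.
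- **Deep generators (Theorem 4.12).** Consider signals produced by a generic deep ReLU network that satisfies two explicit conditions. Among the decoders *of all depths and widths* that reconstruct them from a code of the least dimension, the simplest one is unique up to symmetries, and its code is affine. The set of signals alone therefore determines the features, the architecture and the weights. The two conditions hold with high probability for expansive Gaussian networks whose latent dimension is at least of order the squared logarithm of their size (Proposition 4.14).

Neither result assumes anything on the distribution of the features beyond its support.

Without restrictions, features cannot be identified from unlabelled data [2, 3]. For piecewise affine decoders, Kivva et al. [4] and Wu [5] identify them up to an affine map when their law is a Gaussian mixture. Another line of work assumes that the decoder is a local isometry, or is close to one [6, 7]. Reconstruction alone is known to give affine identification for polynomial decoders with a full rank coefficient matrix [8], and blockwise identification for additive decoders [9]. To our knowledge, it was not known to do so for ReLU decoders. The difficulty is that these are closed under piecewise affine changes of the code.

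Our proofs borrow from the study of networks whose inputs are observed. There, the weights are read from pairwise intersections of the zero sets of the neurons [10, 11], and generic competitors are treated in [12]. Generic transversality of these zero sets is due to Masden [13]. Here the inputs are hidden, so we cannot even see which zero sets are flat. We also use the fact that the creases of a two layers network are flat. E and Wojtowytsch [14] used it to show that only affine diffeomorphisms preserve the Barron space.

## 2 Notations

- The feature vector $\theta$ ranges over a bounded open convex polytope $\Omega\subset\mathbb R^d$. The signal is $\mathbf x(\theta)\in\mathbb R^n$ and its code is $z=\varphi(\theta)$.
- A network with $L$ hidden layers has widths $n^{[0]}=d,n^{[1]},\dots,n^{[L+1]}=n$. From its input $\mathbf a^{[0]}$ it computes
$$\mathbf u^{[l]}=W^{[l]}\mathbf a^{[l-1]}+\mathbf b^{[l]},\qquad \mathbf a^{[l]}=\mathrm{ReLU}(\mathbf u^{[l]}),$$
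and its output is $\mathbf u^{[L+1]}$. A *two layers decoder* has $L=1$.
- "Neuron" means hidden neuron. A neuron $\nu$ has a preactivation $u_\nu$, an activation $a_\nu$ and a zero set $Z_\nu=\{u_\nu=0\}$. It is *active* where $u_\nu>0$.
- $N=\sum_{l=1}^{L}n^{[l]}$ is the number of neurons and $E=\sum_{l=1}^{L+1}n^{[l-1]}n^{[l]}$ is the number of connections.
- Two networks are *equivalent* if they differ by three kinds of operations: permuting the neurons of a layer; multiplying the incoming weights and the bias of a neuron by some $c>0$ while dividing its outgoing weights by $c$; and composing with an invertible affine map of the input.

## 3 Data

We use two families of signals. The first extends the step functions of [1] to several steps and to positions between pixels.

**Definition 3.1 (Step Signal).** *The step of length $p$ at position $t\in[0,p]$ is the vector $\mathbf s(t)$ with entries*
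$$s(t)_i=\min\bigl(1,\max(0,i-t)\bigr),\qquad i=1,\dots,p.$$
*Let $\ell_1,\dots,\ell_m:\Omega\to[0,p]$ be affine functions whose gradients are nonzero, pairwise non-parallel and span $\mathbb R^d$. The step signal is*
$$\mathbf x(\theta)=\bigl(\mathbf s(\ell_1(\theta)),\dots,\mathbf s(\ell_m(\theta))\bigr).$$
*The step $j$ is* isolated *if $\nabla\ell_j$ is not in the span of the other gradients.*

The entry $s(t)_i$ is the average over the pixel $[i-1,i]$ of a jump located at $t$. Integer positions give the binary signals of [1]. For example, a straight edge with offset $\theta_1$ and slope $\theta_2$, scanned along $m$ rows, has $\ell_j=\theta_1+j\theta_2$. It has no isolated step when $m\ge3$.

For an integer $k\in[0,p]$ we have $\sum_{i\le k}s(t)_i=\mathrm{ReLU}(k-t)$. Hence
$$\theta,\quad \ell_j,\quad \mathrm{ReLU}(\ell_j-k),\quad \mathrm{ReLU}(k-\ell_j)\quad\text{are affine functions of }\mathbf x. \tag{1}$$

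We will stay a few pixels away from the boundary. Call $J\subset\{1,\dots,m\}$ a *basis* if $(\nabla\ell_k)_{k\in J}$ is a basis of $\mathbb R^d$. Let $\Omega^\circ$ be the set of $\theta$ such that, for every basis $J$,
$$\theta+\{v:|\nabla\ell_k\cdot v|\le2\text{ for all }k\in J\}\subset\Omega .$$
This set is open and convex. We assume that $\Omega$ is large enough for each $\ell_j(\Omega^\circ)$ to contain an integer.

In the second family, $d\ge2$ and $\mathbf x=G(\theta)$ for a network $G$ with $L\ge1$, called the generator.

**Definition 3.2 (Admissible Generator).** *$G$ is admissible on $\Omega$ if the following conditions hold.*

*(A) $W^{[L+1]}$ has full column rank. For all $\theta\in\overline\Omega$ and $l\le L$, the rows of $W^{[l]}$ whose neurons are active at $\theta$ have rank $n^{[l-1]}$.*

*(B) Each neuron $\nu$ has connected sets $S_\nu^+\subset\Omega\cap\{u_\nu>0\}$ and $S_\nu^-\subset\Omega\cap\{u_\nu<0\}$ such that, for $\mu\ne\nu$, all four intersections $S_\nu^\pm\cap S_\mu^\pm$ are nonempty.*

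Condition (A) is a strict form of the injectivity condition of [15]. It lets us recover $\mathbf a^{[l-1]}$ from the positive entries of $\mathbf a^{[l]}$, so $G$ is injective on $\overline\Omega$. Active neurons stay active nearby, and therefore
$$\text{near each point, }\theta\text{ and all the }\mathbf a^{[l]},\ \mathbf u^{[l]}\text{ are affine functions of }\mathbf x. \tag{2}$$
Condition (B) says that any two neurons can be switched independently. Examples are given in section 4.5.

## 4 Architecture

Four requirements are imposed in [1]:

(I) exact reconstruction;

(II) an architecture that is as small as possible;

(III) a code that is linear in the features;

(IV) ReLU activations.

Our aim is to deduce (III) from the other three.

**Definition 4.1 (Perfect Reconstruction).** *A* solution *is a pair $(\varphi,D)$, where $\varphi:\Omega\to\mathbb R^d$ is continuous, $D$ is a network, and $D(\varphi(\theta))=\mathbf x(\theta)$ for all $\theta\in\Omega$.*

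The output layer of $D$ is linear. In [1] it is followed by a ReLU, and our convention corresponds to the choice $U^{[3]}=X$ allowed there.

### 4.1 Encoder

The encoder may have any architecture. We only use its continuity.

**Lemma 4.1.** *For any solution, $\varphi$ is a homeomorphism from $\Omega$ onto an open set $U\subset\mathbb R^d$. No continuous code of dimension less than $d$ allows a perfect reconstruction.*

*Proof.* The signal determines $\theta$, so the code must be injective. Both claims follow from invariance of domain: a continuous injection from an open subset of $\mathbb R^d$ into $\mathbb R^d$ is open. $\square$

Thus $d$ is the least possible latent dimension. We use $\varphi$ to regard functions on $\Omega$ as functions on $U$, and conversely.

### 4.2 Two Layers Decoder

In this section, $\mathbf x$ is a step signal and $(\varphi,D)$ is a solution with a two layers decoder of any width.

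Consider the hyperplanes $P$ that meet $U$ and are zero sets of neurons of $D$. For each one, fix an affine function $h_P$ that vanishes exactly on $P$. Any affine function $f$ of the signal can be written on $U$ as
$$f(z)=f_0(z)+\sum_P c_P(f)\,|h_P(z)|,\qquad f_0\text{ affine}. \tag{3}$$

**Lemma 4.2.** *If a function of the form (3) is affine in $z$ on an open set $O\subset U$, then $c_P(f)=0$ for every $P$ that meets $O$. In particular, the coefficients $c_P(f)$ are unique and depend linearly on $f$.*

*Proof.* Take a point of $P\cap O$ that lies on no other hyperplane of the sum. Near it, all the other terms of (3) are affine, and $|h_P|$ is not. $\square$

**Lemma 4.3.** *Let $t$ be an integer in $\ell_j(\Omega)$, and let $U^\pm=\{z\in U:\pm(\ell_j-t)>0\}$.*

*(i) If $c_P(\ell_j)\neq0$, then $P$ does not meet both $U^+$ and $U^-$.*

*(ii) Some affine function $h_{j,t}$ of $z$ has the same sign as $\ell_j-t$ at every point of $U$.*

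*Proof.* Let $f^\pm=\mathrm{ReLU}(\pm(\ell_j-t))$. By (1), these functions have the form (3). If $P$ meets $U^-$, then $c_P(f^+)=0$. If $P$ meets $U^+$, then $c_P(f^+-\ell_j)=0$. This proves (i).

By (1), $\varphi^{-1}$ is Lipschitz. So the pairwise intersections of the hyperplanes, which have dimension at most $d-2$, cannot cover the level set $\{\ell_j=t\}$. Take a point $z$ of this level set that lies on at most one hyperplane.

Each of $f^\pm$ is nonnegative, vanishes at $z$, and is positive at points arbitrarily close to $z$. Hence neither is affine near $z$. It follows that $z$ lies on a hyperplane $P$ with $c_P(f^+)\ne0$ and $c_P(f^-)\ne0$. By lemma 4.2, $P$ misses both $U^-$ and $U^+$.

The sets $U^\pm$ are images of convex sets, so they are connected and each lies on one side of $P$. Their union is dense in $U$, so they lie on opposite sides. The level set lies in the closure of both, and hence in $P$. We take $h_{j,t}=\pm h_P$. $\square$

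By (i), a hyperplane along which $\ell_j$ bends stays within one pixel of the step $j$. We now show that it cannot do so for two steps at once.

**Lemma 4.4.** *If $P$ meets $\varphi(\Omega^\circ)$, then $c_P(\ell_j)\ne0$ for at most one index $j$.*

*Proof.* Suppose that $\varphi(\theta_0)\in P$ with $\theta_0\in\Omega^\circ$, and that two indices $j\ne j'$ have nonzero coefficients. Extend them to a basis $J$. For $k\in J$, choose integers $t_k^-$ and $t_k^+$ with
$$1<\ell_k(\theta_0)-t_k^-\le2,\qquad 1<t_k^+-\ell_k(\theta_0)\le2 .$$
The parallelotope $\Pi=\{t_k^-\le\ell_k\le t_k^+\text{ for all }k\in J\}$ is a compact subset of $\Omega$. Define the convex polyhedron
$$K=\{z\in\mathbb R^d: h_{k,t_k^-}(z)\ge0\text{ and }h_{k,t_k^+}(z)\le0\text{ for all }k\in J\}.$$
By lemma 4.3(ii), $K\cap U=\varphi(\Pi)$. This set is nonempty, compact and relatively open in the connected set $K$. Hence $K=\varphi(\Pi)$, and $K$ is a polytope contained in $U$.

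Let $F\subset K$ be the image of the four faces $\ell_j=t_j^\pm$ and $\ell_{j'}=t_{j'}^\pm$ of $\Pi$. It is connected. An integer lies strictly between $\ell_k(\theta_0)$ and each $t_k^\pm$, so $P$ misses $F$ by lemma 4.3(i). Thus $F$ lies strictly on one side of $P$.

At a vertex of $K$, at least $d$ of the $2d$ inequalities are tight, and at most one is tight for each $k$. So one is tight for $k=j$, and the vertex belongs to $F$. Therefore all of $K$ lies strictly on one side of $P$. This contradicts $\varphi(\theta_0)\in K\cap P$. $\square$

**Theorem 4.5.** *Let $\mathbf x$ be a step signal.*

*(i) For every solution with a two layers decoder, the position of every non-isolated step is an affine function of the code on $\Omega^\circ$.*

*(ii) All such solutions have a code that is affine on $\Omega^\circ$ if and only if no step is isolated.*

*Proof.* If $j$ is not isolated, then $\ell_j=\sum_{k\ne j}\alpha_k\ell_k+\text{const}$, and so $c_P(\ell_j)=\sum_{k\neq j}\alpha_kc_P(\ell_k)$. A nonzero $c_P(\ell_j)$ therefore comes with a second nonzero coefficient. By lemma 4.4, such a hyperplane misses the connected set $\varphi(\Omega^\circ)$. Every term of (3) for $f=\ell_j$ is then affine on this set, which proves (i).

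If no step is isolated, (i) shows that $\varphi^{-1}$ is affine on $\varphi(\Omega^\circ)$. Hence $\varphi$ is affine on $\Omega^\circ$.

Conversely, suppose that $j$ is isolated. Take a basis $J$. It contains $j$, and the other positions are affine functions of $(\ell_k)_{k\in J\setminus\{j\}}$. With an integer $t\in\ell_j(\Omega^\circ)$, set
$$z=\bigl(\ell_j+\mathrm{ReLU}(\ell_j-t),\ (\ell_k)_{k\in J\setminus\{j\}}\bigr).$$
This code is not affine on $\Omega^\circ$. Each pixel is a continuous piecewise affine function of a single affine function of $z$. So a two layers decoder reconstructs the signal. $\square$

**Corollary 4.5.1.** *Let $R$ be the number of pairs $(j,t)$ with $t$ an integer in $\ell_j(\Omega)$. Among decoders of all depths, the least number of neurons of a solution is $R+d$. If no step is isolated, every solution of this size has an affine code on $\Omega^\circ$.*

*Proof.* The affine functions of the signal form a space with a basis consisting of $1$, the coordinates of $\theta$, and the $R$ functions $\mathrm{ReLU}(\ell_j-t)$. Since $R\ge1$, there must be a hidden layer, and the last one needs at least $R+d$ neurons. This number is attained with $z=\theta$, one neuron for each pair $(j,t)$, and $d$ neurons that are always active. A decoder of this size has only one hidden layer, so theorem 4.5 applies. $\square$

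### 4.3 Deep Decoder

For deep decoders, a restriction on the size is unavoidable. On a bounded domain, one extra layer of $d+1$ neurons can compute $z\mapsto(z_1+\mathrm{ReLU}(z_1-t),z_2,\dots,z_d)$, and this bends the code.

We first study decoders in general position. Section 4.4 will show that the simplest decoders are automatically of this kind.

For a pattern $\tau\in\{0,1\}^N$, replace the ReLU of each neuron $\mu$ by multiplication by $\tau_\mu$. The preactivation of $\nu$ becomes an affine function $u_{\nu,\tau}$ of the input.

**Definition 4.2 (Transversal Network).** *A network is transversal if, for every $\tau$, any subfamily of the $u_{\nu,\tau}$ that has a common zero has linearly independent gradients.*

This property is preserved by equivalence. The next two lemmas are standard (compare [13]), and we prove them in the form that we need.

**Lemma 4.6.** *For any fixed weights, almost every choice of biases gives a transversal network.*

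*Proof.* The gradients do not depend on the biases. For each pattern and each dependent subfamily, fix a nontrivial relation $\sum c_\nu\nabla u_{\nu,\tau}=0$. A common zero forces $\sum c_\nu u_{\nu,\tau}(0)=0$, which is a linear equation in the biases. Take $\nu$ in the deepest layer where some coefficient is nonzero, with $c_\nu\neq0$. Its bias appears in the equation with coefficient $c_\nu$. So we only have to avoid finitely many hyperplanes. $\square$

**Lemma 4.7.** *Consider a transversal network.*

*(i) Let $\nu_1,\dots,\nu_q$ be the neurons whose preactivations vanish at a point. Near this point there are continuous coordinates $t=(t_1,\dots,t_d)$, ranging over a cube centred at $0$, with $t_k=u_{\nu_k}$ for $k\le q$. In these coordinates, the output is an affine function of $t,\mathrm{ReLU}(t_1),\dots,\mathrm{ReLU}(t_q)$.*

*(ii) Let $\nu$ be in layer $l$, and let $O$ be an open set that meets $Z_\nu$. In any linear combination of the entries of $\mathbf a^{[l]}$ that is constant on $O$, the coefficient of $a_\nu$ is zero. Equivalently, the unit vector $\mathbf e_\nu$ is a linear combination of differences of values of $\mathbf a^{[l]}$ on $O$.*

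*Proof.* (i) Order the $\nu_k$ by layer, and let $\tau$ indicate the neurons active at the point. The functions $\alpha_k=u_{\nu_k,\tau}$ vanish there, so their gradients are independent. Complete them to affine coordinates $\alpha_1,\dots,\alpha_d$ centred at the point, and put $t_k=\alpha_k$ for $k>q$.

The other neurons keep their signs nearby. By induction on the layers, the output is affine in $\alpha$ and the $\mathrm{ReLU}(t_k)$ with $k\le q$, and
$$t_k=\alpha_k+\sum_{k'<k}\gamma_{kk'}\,\mathrm{ReLU}(t_{k'})\qquad(k\le q)$$
for some constants $\gamma_{kk'}$. This triangular system defines a homeomorphism $\alpha\mapsto t$ of $\mathbb R^d$. It also expresses $\alpha$ in the required form.

(ii) By (i), $O$ contains a point where $u_\nu$ is the only preactivation that vanishes. Near that point, $a_\nu$ is the ReLU of a nonconstant affine function of the input. All the other entries of $\mathbf a^{[l]}$ are affine there. $\square$

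For the rest of this section, $G$ is an admissible transversal generator and $(\varphi,D)$ is a solution with $D$ transversal. Primes refer to $D$. All zero sets are viewed as subsets of $\Omega$.

**Lemma 4.8.** *One can choose a connected component $\Gamma_\nu$ of each $Z_\nu$ so that, for $\mu\ne\nu$, the sets $\Gamma_\mu$ and $\Gamma_\nu$ meet and $u_\nu$ takes both signs on $\Gamma_\mu$.*

*Proof.* Let $A$ and $B$ be disjoint closed subsets of $\Omega$. Since $H_1(\Omega)=0$, the Mayer–Vietoris map
$$H_0(\Omega\setminus(A\cup B))\to H_0(\Omega\setminus A)\oplus H_0(\Omega\setminus B)$$
is injective. So if $A\cup B$ separates two points, then $A$ or $B$ does. The set $Z_\nu$ has finitely many components and separates $S_\nu^+$ from $S_\nu^-$. Let $\Gamma_\nu$ be a component that separates them.

Suppose that $\Gamma_\mu$ misses $\Gamma_\nu$. It then lies in one component of $\Omega\setminus\Gamma_\nu$, so it misses one of the sets $S_\nu^\pm$. That set is connected and meets both $S_\mu^+$ and $S_\mu^-$, which contradicts the choice of $\Gamma_\mu$.

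At a common point, $u_\mu$ and $u_\nu$ are two of the coordinates of lemma 4.7(i). This gives the claim on signs. $\square$

The next lemma is the key step. It shows that a neuron of $D$ must follow each $\Gamma_\nu$ along its whole length, although $\varphi$ is unknown.

**Lemma 4.9.** *There is an injection $\pi$ from the neurons of $G$ to the neurons of $D$ such that $\Gamma_\nu\subset Z'_{\pi(\nu)}$.*

*Proof.* Fix $\theta_0\in\Gamma_\nu$, and use the coordinates $t$ of lemma 4.7(i) for $D$ at $\varphi(\theta_0)$. By (2), on a small cube the functions
$$f^+=\mathrm{ReLU}(u_\nu)=a_\nu,\qquad f^-=\mathrm{ReLU}(-u_\nu)=a_\nu-u_\nu$$
are affine functions of the output of $D$. They vanish at $0$, so
$$f^\pm(t)=\sum_{k=1}^d f_k^\pm(t_k).$$
Here each $f_k^\pm$ vanishes at $0$ and is linear on each side of $0$. For $k>q$ it is linear on the whole interval.

Restricting to the axes shows that every $f_k^\pm$ is nonnegative. Neither $f^+$ nor $f^-$ is identically zero, because $G$ is transversal. If $f_k^+$ and $f_{k'}^-$ were nonzero with $k\ne k'$, then $f^+$ and $f^-$ would be positive at a common point. This is impossible.

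So $f^+$ and $f^-$ depend on one and the same coordinate $t_k$. One is positive exactly for $t_k>0$, and the other exactly for $t_k<0$. In particular $k\le q$. Hence $Z_\nu$ coincides near $\theta_0$ with the zero set of a neuron of $D$.

By lemma 4.7(i), two distinct neurons of a transversal network never have the same zero set near a common zero. So this neuron of $D$ is unique. It is then locally constant in $\theta_0$, and hence constant on $\Gamma_\nu$. Call it $\pi(\nu)$. If $\pi(\mu)=\pi(\nu)$, then $Z_\mu$ and $Z_\nu$ coincide near a point of $\Gamma_\mu\cap\Gamma_\nu$, and so $\mu=\nu$. $\square$

**Proposition 4.10.** *We have $N(D)\ge N(G)$. If equality holds, then $\varphi$ is affine, and the network $D\circ\varphi$ is $G$ up to permutations and positive scalings of neurons.*

*Proof.* The inequality is lemma 4.9. Assume equality, so that $\pi$ is a bijection. We remove one layer at a time, by induction on $L$.

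*Step 1: the last activations agree.* Let $\nu$ be a neuron in layer $L$ of $G$. Since $W^{[L+1]}$ has full column rank, we can write on all of $\Omega$
$$a_\nu=\beta_0+\sum_\kappa\beta_\kappa\,a'_\kappa,$$
where $\kappa$ runs over the last hidden layer of $D$.

Let $\kappa=\pi(\mu)$ with $\mu\ne\nu$. By lemma 4.8, $Z'_\kappa$ meets the open set $\{u_\nu<0\}$, on which $a_\nu=0$. Lemma 4.7(ii) gives $\beta_\kappa=0$. As $a_\nu$ is not constant, $\pi(\nu)$ lies in the last hidden layer and $a_\nu=\beta_0+\beta a'_{\pi(\nu)}$. Evaluating on $\Gamma_\nu$ gives $\beta_0=0$, and then $\beta>0$. We rescale so that $\beta=1$.

Now compare the outputs of the two networks, and apply lemma 4.7(ii) to $D$ on all of $U$. The outgoing weights of $\nu$ and $\pi(\nu)$ agree, and so do the output biases. Any other neuron of the last hidden layer of $D$ has zero outgoing weights. Deleting it would leave a transversal solution with fewer than $N(G)$ neurons, so there is no such neuron. After a permutation, $\mathbf a'^{[L']}=\mathbf a^{[L]}$.

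*Step 2: the case $L=1$.* Counting neurons gives $L'=1$. Near any point, let $\sigma$ be the set of neurons active at that point. Then
$$W^{[1]}_\sigma\theta+\mathbf b^{[1]}_\sigma=W'^{[1]}_\sigma z+\mathbf b'^{[1]}_\sigma ,$$
where the subscript selects rows. By (A), $\varphi^{-1}$ is locally affine. Since $U$ is connected, it is affine. Corresponding preactivations are now affine functions of $\theta$ that agree on a nonempty open set. So they are equal.

*Step 3: for $L\ge2$, the last preactivations agree.* Counting neurons gives $L'\ge2$. Write the last hidden preactivations as $W\mathbf h+\mathbf b$ and $W'\mathbf h'+\mathbf b'$. Let $\sigma(\theta)$ be the set of rows active at $\theta$. By step 1,
$$W_\sigma\mathbf h+\mathbf b_\sigma=W'_\sigma\mathbf h'+\mathbf b'_\sigma\quad\text{near }\theta,\qquad\sigma=\sigma(\theta). \tag{4}$$
We have to extend this equality to the inactive rows.

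Let $\kappa=\pi(\mu)$ be a neuron in layer $L'-1$ of $D$. By step 1, $\mu$ is not in layer $L$. For $\theta\in\Gamma_\mu$, equation (4) and lemma 4.7(ii) give a vector $\mathbf y(\theta)$ such that
$$W'_\sigma\mathbf e_\kappa=W_\sigma\,\mathbf y(\theta),\qquad\sigma=\sigma(\theta).$$
This vector is unique by (A). Points near $\theta$ have active sets that contain $\sigma(\theta)$. So $\mathbf y$ is locally constant on $\Gamma_\mu$, and hence constant. By lemma 4.8, every row is active somewhere on $\Gamma_\mu$. Therefore $W'\mathbf e_\kappa=W\mathbf y$.

This holds for every $\kappa$, so $W'=WM$ for some matrix $M$. By (4) and (A), the vector $\mathbf h-M\mathbf h'$ is locally constant. It is thus equal to a constant $\mathbf y_0$ on $\Omega$. Every row is active somewhere, so $\mathbf b'=\mathbf b+W\mathbf y_0$. It follows that $W'\mathbf h'+\mathbf b'=W\mathbf h+\mathbf b$ on $\Omega$.

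Finally, take this common preactivation as the output of both networks. The truncated generator is admissible. Both truncated networks are transversal, and they have the same number of neurons. The induction hypothesis applies. $\square$

### 4.4 Set of solutions

A solution may a priori be degenerate, for instance when several neurons share a zero set. We exclude this by a count: small degenerate decoders have too few parameters to reproduce a typical generator.

We use the following facts on semialgebraic sets [16]:

- A set defined by a first order formula over the reals is semialgebraic.
- A semialgebraic map does not increase dimension.
- A set that maps semialgebraically into a set of dimension $s$, with fibres of dimension at most $r$, has dimension at most $s+r$.
- A semialgebraic set has measure zero if and only if its dimension is less than that of the ambient space.

Fix an architecture for the generator, with $N$ neurons and $E$ connections. Its parameter space has dimension $E+N+n$.

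**Lemma 4.11.** *For almost every admissible $G$, every solution with $E(D)\le E$ has $E(D)=E$ and a transversal decoder.*

*Proof.* By lemma 4.6, we may assume that $G$ is transversal. A decoder without hidden layers is transversal, so proposition 4.10 excludes it. The first weight matrix of a solution has rank $d$, because $D$ is injective on the open set $U$.

*Normalized decoders.* Rescale the neurons of $D$, from the last layer to the first, so that each vector of outgoing weights has norm $0$ or $1$. Then permute the first layer and change the latent coordinates so that its first $d$ preactivations are $z_1,\dots,z_d$. For an architecture with $N'$ neurons and $E'$ connections, the normalized decoders form a semialgebraic set of dimension
$$(E'+N'+n)-N'-d(d+1)=E'+n-d(d+1).$$

The non-transversal ones form a subset of smaller dimension. Indeed, fix the weights. Every bias vector comes from a unique normalized one by a unique translation of the input, and translations preserve transversality. So lemma 4.6 also holds among normalized biases.

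Let $\mathcal D$ be the set of normalized decoders that either have $E'<E$, or have $E'=E$ and are not transversal. Finitely many architectures occur, and
$$\dim\mathcal D\le E+n-d(d+1)-1. \tag{5}$$
We must show that the generators reconstructed by a member of $\mathcal D$ form a null set.

*A countable cover.* Let $\Omega_1\subset\Omega_2\subset\cdots$ be open convex polytopes that exhaust $\Omega$ and have their closures in $\Omega$. Let $\mathcal G_k$ be the set of transversal generators that satisfy (A) on $\overline\Omega$, and satisfy (B) on $\Omega_k$ with sets $S_\nu^\pm$ that are polygonal paths of at most $k$ segments. This set is semialgebraic.

Every admissible transversal generator lies in some $\mathcal G_k$. To see this, enlarge each $S_\nu^\pm$ to a component of $\Omega\cap\{\pm u_\nu>0\}$. Then pick one point in each required intersection, and join the points of each component by a polygonal path.

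Suppose that $G\in\mathcal G_k$ has a solution with $D\in\mathcal D$. The set $\varphi(\overline{\Omega}_k)$ is compact and $\varphi(\Omega)$ is open. So some finite union $V$ of rational boxes lies between them, and
$$G(\Omega_k)\subset D(V)\subset G(\Omega). \tag{6}$$
There are countably many pairs $(k,V)$. Fix one, and let $\mathcal R\subset\mathcal G_k\times\mathcal D$ be the semialgebraic set defined by (6).

*The fibres.* If $(G,D)$ and $(\widetilde G,D)$ both lie in $\mathcal R$, then $\widetilde G(\Omega_k)\subset G(\Omega)$. The map $G$ is injective on the compact set $\overline\Omega$, so $G^{-1}\circ\widetilde G$ is continuous on $\Omega_k$. With this code, $G$ is a transversal decoder for the generator $\widetilde G$ on $\Omega_k$. By proposition 4.10, $G$ and $\widetilde G$ are equivalent.

An equivalence class has dimension at most $N+d(d+1)$. With (5), this gives $\dim\mathcal R\le E+N+n-1$. The projection of $\mathcal R$ to the generators therefore has measure zero. $\square$

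**Theorem 4.12.** *For every architecture and almost every admissible generator $G$ with that architecture, the following holds. Let $(\varphi,D)$ be any solution, with any depth, widths and weights. Then:*

*(i) $E(D)\ge E(G)$.*

*(ii) If $E(D)=E(G)$, then $N(D)\ge N(G)$.*

*(iii) If $E(D)=E(G)$ and $N(D)=N(G)$, then the code $\varphi$ is an invertible affine function of the features, and $D$ is equivalent to $G$.*

*Proof.* Almost every $G$ is transversal by lemma 4.6. Lemma 4.11 gives (i), and shows that $D$ is transversal when equality holds. Proposition 4.10 then gives (ii) and (iii). $\square$

Say that a solution is *simplest* if it has the fewest connections and, among those, the fewest neurons. Since $(\mathrm{id},G)$ is a solution, we obtain the following.

**Corollary 4.12.1.** *For almost every admissible $G$, the simplest decoders are exactly the networks equivalent to $G$. Their codes are affine, and $D\circ\varphi=G$ holds on all of $\mathbb R^d$.*

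In particular, a simplest decoder also generates the correct signals for features outside the dataset.

### 4.5 Examples

It remains to show that admissible generators are plentiful.

#### 4.5.1 Handcrafted Generator

**Proposition 4.13.** *Let $d\ge2$. If $n^{[l]}\ge2n^{[l-1]}+2d$ for $l\le L$ and $n\ge n^{[L]}$, then admissible generators have full measure in a nonempty open set of parameters.*

*Proof.* Take hyperplanes through a point of $\Omega$, with any $d$ normals independent, and shift them slightly. This gives affine functions $\lambda_0,\dots,\lambda_N$ whose zero sets meet pairwise in $\Omega$, with no $d+1$ of them vanishing at one point.

Let $\eta>0$ be small and put $\varepsilon_l=\eta^{L+1-l}$. Group the neurons of each layer in pairs, and give each pair its own index $i\ge1$. The *targets* of a pair in layer $l$ are $\lambda_i$ and $\varepsilon_l\lambda_0-\lambda_i$. An unpaired neuron gets a target $\lambda_i$ of its own.

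We make the preactivations of layer $l$ equal to their targets up to $O(\eta\varepsilon_l)$, uniformly on $\overline\Omega$. In layer 1 this can be done exactly. Given layer $l$, the difference of the two activations of a pair is $\lambda_i+O(\varepsilon_l)$. There are at least $d$ pairs. So $\theta$, and hence each target of the next layer, is an affine function of $\mathbf a^{[l]}$ up to $O(\varepsilon_l)=O(\eta\varepsilon_{l+1})$.

For $\nu$ in layer $l$, let $S_\nu^\pm$ be the convex subset of $\Omega$ where $\pm$ its target exceeds $c\,\varepsilon_l$. For $i\ne i'$, the map $(\lambda_i,\lambda_{i'})$ sends $\Omega$ onto a neighbourhood of $0\in\mathbb R^2$. We apply this to the indices of two neurons, or to $(i,0)$ if they form a pair. For a small fixed $c>0$ and all small $\eta$, the four intersections are nonempty. Thus (B) holds.

By compactness, there is $\delta>0$ such that at each point of $\overline\Omega$ at most $d$ of the $|\lambda_i|$ are below $\delta$. So for small $\eta$, layer $l$ always has at least $\lfloor n^{[l]}/2\rfloor-d\ge n^{[l-1]}$ active neurons.

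This count and (B) survive a small perturbation of the parameters. For almost all parameters and all $l\le L+1$, any $n^{[l-1]}$ rows of $W^{[l]}$ are independent. This gives (A). $\square$

#### 4.5.2 Random Generator

**Proposition 4.14.** *For every $L$ there is a constant $C$ with the following property. Suppose that $\Omega$ contains the closed ball of radius $2$ about the origin, and that*
$$d\ge C\log^2N,\qquad n^{[l]}\ge Cn^{[l-1]}\ \ (l\le L),\qquad n\ge n^{[L]}.$$
*Draw all the entries of $W^{[l]}$ and $\mathbf b^{[l]}$ independently from $\mathcal N(0,1/n^{[l]})$. Then, with probability at least $1-1/N$, $G$ is admissible and the conclusions of theorem 4.12 hold.*

*Proof.* The implied constants depend only on $L$. We use $O(N^3)$ events, and the constants are chosen so that each fails with probability at most $N^{-10}$.

*Condition (A).* For a fixed input to layer $l$, each neuron is active with probability $1/2$, independently of the others. Half-spaces through the origin of $\mathbb R^{n^{[l-1]}+1}$ have VC dimension $n^{[l-1]}+1$. By the Vapnik–Chervonenkis inequality, except with probability $e^{-cn^{[l]}}$, at least a quarter of the neurons are active for every input. Any $n^{[l-1]}$ rows of $W^{[l]}$ are almost surely independent, for all $l\le L+1$. So (A) holds.

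*The linear part of a neuron.* Let $\nu$ be in layer $l$, and put $s=(n^{[l]})^{-1/2}$. Define
$$\mathbf c^{[l]}=\mathbf e_\nu,\qquad \mathbf c^{[j]}=\tfrac12W^{[j+1]T}\mathbf c^{[j+1]}\quad(1\le j<l),\qquad \mathbf v_\nu=W^{[1]T}\mathbf c^{[1]}.$$
Substituting $\mathrm{ReLU}(u)=(u+|u|)/2$ in each layer gives
$$u_\nu(\theta)=\langle\mathbf v_\nu,\theta\rangle+\sum_{j\le l}\langle\mathbf c^{[j]},\mathbf b^{[j]}\rangle+\sum_{j<l}\bigl\langle\mathbf c^{[j]},|\mathbf u^{[j]}(\theta)|\bigr\rangle, \tag{7}$$
where the absolute value is taken entrywise.

Standard Gaussian bounds give $\|W^{[j]}\|\le2$ and $\|\mathbf b^{[j]}\|\le2$ for $j\le L$. So each $\mathbf u^{[j]}$ is $O(1)$-Lipschitz and has norm $O(1)$ on the ball of radius 2. Given the later layers, $\mathbf c^{[j]}$ has independent centred Gaussian entries for $j<l$. The same holds for $\mathbf v_\nu$ given $\mathbf c^{[1]}$. By downward induction, their standard deviations are of order $s$. Hence
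$$\|\mathbf c^{[j]}\|_\infty\lesssim s\sqrt{\log N}\ \ (j<l),\qquad \|\mathbf v_\nu\|\gtrsim s\sqrt d,\qquad |\langle\mathbf c^{[j]},\mathbf b^{[j]}\rangle|\lesssim s\sqrt{\log N}\ \ (j\le l).$$

Write $\hat{\mathbf v}_\nu=\mathbf v_\nu/\|\mathbf v_\nu\|$. Let $\mu\ne\nu$ be in a layer at most $l$, and condition on everything except the incoming weights of $\nu$. Then $\langle\mathbf v_\nu,\hat{\mathbf v}_\mu\rangle$ is a centred Gaussian with standard deviation $O(s)$. So $|\langle\hat{\mathbf v}_\nu,\hat{\mathbf v}_\mu\rangle|\le1/2$ for all pairs of distinct neurons.

*The nonlinear part.* Now let $\mu\ne\nu$ be in any layer. We bound the last sum of (7) at the points
$$\theta=\pm\hat{\mathbf v}_\nu+t\,\hat{\mathbf v}_\mu,\qquad|t|\le1. \tag{8}$$
These points depend on the weights, so we use a symmetry. Fix $j<l$ and draw independent random signs $\epsilon_k$. Multiply by $\epsilon_k$ the row $k$ of $W^{[j]}$, the entry $k$ of $\mathbf b^{[j]}$ and the column $k$ of $W^{[j+1]}$.

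This preserves the law of the network and the function $|\mathbf u^{[j]}|$. It also preserves $\mathbf v_\nu$, and it preserves $\mathbf v_\mu$ up to sign. So the finite set of points (8) with $t\in N^{-1}\mathbb Z$ is unchanged. On the other hand, $c^{[j]}_k$ is multiplied by $\epsilon_k$. Hoeffding's inequality for these signs gives, on this finite set,
$$\bigl|\bigl\langle\mathbf c^{[j]},|\mathbf u^{[j]}(\theta)|\bigr\rangle\bigr|\lesssim\sqrt{\log N}\;\|\mathbf c^{[j]}\|_\infty\|\mathbf u^{[j]}(\theta)\|\lesssim s\log N .$$
Passing to all $|t|\le1$ adds $O(1/N)=O(s)$.

*Condition (B).* At the points (8), the first term of (7) has the sign $\pm$ and a size $\gtrsim s\sqrt d$. The other terms are $O(s\log N)$. For large $C$, the sign of $u_\nu$ is therefore $\pm$. Take
$$S_\nu^\pm=\bigcup_{\mu\ne\nu}\{\pm\hat{\mathbf v}_\nu+t\,\hat{\mathbf v}_\mu:|t|\le1\}.$$
These sets are connected, and the points $\pm\hat{\mathbf v}_\nu\pm\hat{\mathbf v}_\mu$ lie in the four intersections. Finally, the exceptional set of theorem 4.12 has Gaussian measure zero. $\square$

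### 4.6 Training

In practice the dataset is finite and the error is not exactly zero. Let $\theta^{(1)},\theta^{(2)},\dots$ be independent samples from any distribution whose support is $\overline\Omega$. The features may be dependent. Fix any ReLU architecture for the encoder, and one of the following two settings.

- The data is a step signal with no isolated step, and the decoder has two layers and any fixed width. Put $\Omega^*=\Omega^\circ$.
- The data comes from a generator for which theorem 4.12 holds, and the decoder has the same architecture. Put $\Omega^*=\Omega$.

**Corollary 4.15.** *Almost surely, the following holds. Take any sequence of autoencoders with bounded parameters, where the mean squared error of the $k$-th one on the first $k$ samples tends to $0$. Let $\varphi_k$ be their codes. Then there are affine maps $A_k$ such that*
$$\sup_{\theta\in\Omega^*}\|A_k(\varphi_k(\theta))-\theta\|\longrightarrow0 .$$

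*Proof.* Almost surely, the empirical measures converge weakly to the distribution of the features. Every subsequence has a further subsequence along which the parameters converge. Along it, the codes and the reconstructions converge uniformly on $\overline\Omega$. The limit has zero expected error, so by continuity and full support it is a solution.

By theorem 4.5 or 4.12, the limit code agrees on $\Omega^*$ with an invertible affine map. Its inverse can serve as $A_k$ along this subsequence. Hence the infimum of the displayed quantity over affine maps tends to $0$ along the whole sequence. $\square$

This applies to weight decay. Suppose that the architecture contains a solution, with parameter vector $w^*$. Any minimizer of $\mathrm{MSE}+\rho_k\|w\|^2$ with $\rho_k>0$ has $\|w\|\le\|w^*\|$ and $\mathrm{MSE}\le\rho_k\|w^*\|^2$. So the code becomes affine whenever $\rho_k\to0$.

### 4.7 Conclusion

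We asked whether perfect reconstruction by a simple ReLU decoder forces a linear code. For step signals and two layers decoders of any width, it does so away from the boundary exactly when no step is isolated. This explains why the single step of [1] leaves the code unconstrained. For almost every admissible deep generator, the simplest decoder is the generator itself, up to symmetries and an affine change of the code.

The results concern a continuous encoder, a linear output layer and a code of the least dimension. They use all the real values of the features, or a sample whose size tends to infinity. We have not treated the finite dataset of binary steps, nor given a rate in corollary 4.15. We have also not shown that gradient descent reaches a small error. What is proved is that any training method which does so with bounded weights, in the settings of section 4.6, learns the features linearly.
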